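\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\eps}{\varepsilon}
\title{\bfseries\Large EntroProbe: Near-Linear Shannon Entropy\\
and Tight R\'enyi Exponents\\
for Observer-Averaged Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Entropy-guided context pruning averages $W$ softmax attention rows over $T$ keys and scores the average by its R\'enyi entropy. Each coordinate of the average can depend on all $WT$ logits. We determine how many logits must be evaluated to estimate the score. For $W\le T$, every fixed order $\alpha>0$, and fixed additive error, the answer is $T\min\{W,T^{1-\min(\alpha,1/\alpha)}\}$ up to logarithmic factors, with no assumption on the logits. Shannon entropy has an exactly unbiased estimator of variance $O(\log^2T)$ that evaluates $O(T\log T)$ logits in expectation, whatever the number of rows. Collision entropy requires order $T^{3/2}$ evaluations when $W=T$, which reverses the ordering familiar from sample complexity. For inner-product logits and $W=T$, the exponents are also optimal for running time under the Orthogonal Vectors and Hitting Set conjectures. The same method estimates the best retainable attention mass at all token budgets in near-linear time, although finding a nearly optimal retained set can require quadratically many evaluations.
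\end{abstract}

\section{Introduction \& Related Work}

Many pruning rules rank tokens by the attention they receive from a collection of observer queries \citep{zhang2023,li2024}. EntroPrefill also weights each head by the entropy of its observer-averaged attention, conditioned away from sink tokens \citep{entroprefill}. It uses R\'enyi order two because that order is a second moment. It notes, however, that the online second-moment recursion for one row does not extend to an average of rows, and it charges for every observer--key product. We ask how much of this cost is necessary, and whether order two is the economical choice once the rows have been averaged.

Fast attention algorithms do not settle the question. Their guarantees need bounded entries or other structure \citep{alman2023,han2024}. Without such structure, any nontrivial uniform approximation of the attention output takes essentially quadratic time under the Strong Exponential Time Hypothesis \citep{haverbeck2026}. The obstacle is the normalizer: one unread logit can change an entire row.

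Distribution estimation offers a second route, since evaluating one random row yields one sample from the average. Shannon entropy needs $\Theta(T/\log T)$ samples \citep{valiant2011}. Integer orders $\alpha\ge2$ need $\Theta(T^{1-1/\alpha})$, and noninteger orders need at least $T^{1-o(1)}$ \citep{acharya2017}; tight noninteger rates are given in \citep{wang2026}. For $W=T$, this route costs $T^{2-1/\alpha}$ at integer orders $\alpha\ge2$ and saves no power of $T$ at any other order. We know of no better previous bounds for unrestricted logits. With an additional oracle for individual probabilities, Shannon entropy takes $\Theta(\log^2T)$ queries and orders above one take $\Theta(T^{1-1/\alpha})$ \citep{canonne2014,caferov2015}. Here a single exact answer from that oracle requires all $W$ normalizers.

Several established tools enter the proofs. We use exponential races \citep{maddison2016} and the harmonic accounting of ranks found in neighborhood sketches \citep{cohen1997,buchnik2015}. Unbiased entropy estimation from waiting times appears in \citep{montgomery2014}, and their Gamma smoothing in \citep{huber2017}. Cancelling a sampling probability against a waiting time underlies coverage counting \citep{karp1989,fahrbach2018}, where sizes of and samples from the individual sets are supplied. For orders below one, we use an adaptive scheme in the spirit of successive sampling \citep{mettu2004} and a continuous form of the Bernoulli factory for powers \citep{mendo2019}.

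The contribution is the cost exponent at every order. First, we sample a key together with a calibrated estimate of its averaged mass for the price of $O(\log T)$ rows. This gives near-linear work at order one and truly subquadratic work at all larger orders. Second, the same samples estimate the whole budget--mass curve. Third, orders below one depend on keys too light to be sampled, and we handle them by learning an upper envelope for a random set of columns. Fourth, we prove matching lower bounds, unconditionally for logit evaluations and conditionally for time.

\section{Problem Formulation}

\subsection{Observer-averaged attention}

Let $z_{uj}\in\mathbb R\cup\{-\infty\}$ be the logit of observer $u\in[W]$ on key $j\in[T]$. The value $-\infty$ represents a mask, and each row has a finite entry. Put
\begin{equation}
 A_{uj}=\frac{e^{z_{uj}}}{\sum_i e^{z_{ui}}},\qquad
 a_j=\frac1W\sum_uA_{uj}.
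\end{equation}
For a known sink set $\mathcal S$, let $\rho=a([T]\setminus\mathcal S)>0$. The sink-isolated distribution is $p_j=a_j/\rho$ off $\mathcal S$ and zero on $\mathcal S$. Its entropies are
\begin{equation}
 H_\alpha(p)=\frac{\ln\sum_jp_j^\alpha}{1-\alpha}\quad(\alpha\ne1),
 \qquad H_1(p)=-\sum_jp_j\ln p_j.
\end{equation}
The unnormalized head weight in \citep{entroprefill} is $\exp(-H_2(p)/\tau)$, so additive entropy error corresponds to relative weight error. Throughout, write
\begin{equation}
 \beta=1-\min\{\alpha,1/\alpha\},\qquad L=1+\ln T\ge\sum_{r=1}^T\frac1r.
\end{equation}

\subsection{Probes, work, and the main statement}

A \emph{probe} reveals one logit. \emph{Work} counts probes and unit-cost real operations, including exponentials, logarithms, and uniform random draws. For head dimension $d$, a probe takes $O(d)$ time. An estimator within $\eps\in(0,1)$ must have additive error at most $\eps$ with probability at least $2/3$ on every input. Our constructions succeed with probability at least $3/4$ and have bounded expected work. Aborting at twelve times that bound gives a worst-case guarantee. Implied constants may depend on $\alpha$, and lower bounds are for sufficiently large $T$.

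\begin{theorem}[Cost of each R\'enyi order]
\label{thm:main}
Fix $\alpha\in(0,\infty)$ and $\eps\in(0,1)$, and let $|\mathcal S|$ and $1/\rho$ be bounded by known constants. For $1\le W\le T$, the entropy $H_\alpha(p)$ can be estimated within $\eps$ with work
\begin{equation}
 T\min\{W,T^\beta\}\,L^{O(1)}.
\end{equation}
Every estimator needs $\Omega(T\min\{W,T^\beta\})$ probes, even without sinks or masks.
\end{theorem}
\begin{proof}
Exact evaluation takes $O(WT)$ work. Theorems~\ref{thm:shannon}, \ref{thm:high}, and~\ref{thm:low} give the other upper bound. Theorem~\ref{thm:probe} gives the lower bound.
\end{proof}

\section{Sampling Keys Together with Their Masses}
\label{sec:sampler}

\subsection{A coin for each key}

Confirming that a key wins a softmax draw requires a whole row. Refuting it requires only one key that beats it, and most keys are beaten quickly.

\begin{lemma}[Harmonic total cost]
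\label{lem:coin}
For each key $j$ there is a coin with success probability exactly $a_j$. If $c_j$ is the expected number of probes in one toss, then
\begin{equation}
 \sum_{j=1}^Tc_j\le T(1+L).
 \label{eq:harmonic}
\end{equation}
\end{lemma}
\begin{proof}
Choose $u$ uniformly. Give key $i$ the arrival time $t_i=E_ie^{-z_{ui}}$, where the $E_i$ are independent unit exponentials generated only when needed. Evaluate $t_j$, and fail if it is infinite. Otherwise inspect the other keys in uniformly random order. Fail at the first earlier arrival, and succeed if there is none. Since $t_i$ is exponential with rate $e^{z_{ui}}$, key $j$ arrives first with probability $A_{uj}$. Averaging over $u$ gives $a_j$.

The law of $(u,t_1,\ldots,t_T)$ does not depend on $j$, so we may fix it and sum the conditional costs. The unmasked keys almost surely have distinct arrival ranks. A key of rank $r\ge2$ is beaten by $r-1$ of the other $T-1$ keys, and the first of these has expected position $T/r$ in a random order. Rank one needs $T-1$ inspections. Thus rank $r$ costs at most $1+T/r$ probes, and a masked key costs one. Summation proves~\eqref{eq:harmonic}.
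\end{proof}

A partial shuffle of one reusable array generates each random order with constant work per probe. Some individual $c_j$ may be of order $T$. The next construction pays only for their unweighted sum.

\subsection{Waiting times and sink isolation}

\noindent\textbf{Algorithm 1: EntroProbe with integer precision $k\ge1$}
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt,topsep=4pt]
\item Draw independent keys from $a$, each by probing a uniformly random row in full, until $k$ draws lie outside $\mathcal S$. Let $N'$ be the number of draws and $J$ the first non-sink key.
\item Toss the coin of key $J$ until it has succeeded $k$ times. Let $N$ be the number of tosses.
\item Let $X$ and $X'$ be sums of $N$ and $N'$ fresh unit exponentials. Return $Y=X/X'$.
\end{enumerate}

\begin{theorem}[Reciprocal mass with known noise]
\label{thm:sampler}
In Algorithm 1, $J\sim p$, $X=G/a_J$, and $X'=G'/\rho$, where $J,G,G'$ are independent and $G,G'$ have the $\mathrm{Gamma}(k,1)$ law. In particular,
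\begin{equation}
 Y=\xi_k/p_J,\qquad \xi_k=G/G'.
\end{equation}
The expected number of probes is at most $kT(2+L)/\rho$, and the expected work is of the same order.
\end{theorem}
\begin{proof}
The count $N'$ depends only on which draws are sinks, so it is independent of $J$, and $J\sim p$. A sum of unit exponentials whose number is geometric with parameter $x$ is exponential with rate $x$. Given $J$, the variables $a_JX$ and $\rho X'$ are therefore independent sums of $k$ unit exponentials. Their joint law does not depend on $J$.

Step 1 uses $kT/\rho$ expected probes. Given $J=j$, the outcome--cost pairs in Step 2 are independent and identically distributed, and $N$ is a stopping time of mean $k/a_j$. By Wald's identity, the expected cost of that step is
\[
 \sum_{j:\,p_j>0}\frac{a_j}{\rho}\cdot\frac{k}{a_j}\cdot c_j
 \le\frac k\rho\sum_jc_j\le\frac{kT(1+L)}\rho.\qedhere
\]
\end{proof}

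The algorithm need not know $\rho$, and its cost does not involve $W$. Uniform row selection can be replaced by any distribution that can be sampled in constant time. This section and the next therefore also cover mixtures across heads with given weights.

\section{Orders at Least One and Pruning Budgets}

\subsection{Shannon entropy and higher orders}

\begin{theorem}[Unbiased near-linear Shannon estimation]
\label{thm:shannon}
For $k=1$, the variable $\ln Y$ has mean $H_1(p)$ and variance at most $L^2+5$. Consequently, $H_1(p)$ can be estimated within $\eps$ with work $O(TL^3/(\rho\eps^2))$.
\end{theorem}
\begin{proof}
We have $\ln Y=\ln(1/p_J)+\ln\xi_1$ with independent summands. The second is standard logistic, with mean zero and variance $\pi^2/3<4$. The first is nonnegative and has mean $H_1(p)$. For $s\ge0$,
\[
 \Prb\bigl(\ln(1/p_J)>\ln T+s\bigr)=\sum_{j:\,p_j<e^{-s}/T}p_j\le e^{-s}.
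\]
It is thus stochastically dominated by $\ln T$ plus a unit exponential, whose second moment is $L^2+1$. Average $\lceil4(L^2+5)/\eps^2\rceil$ independent runs and apply Chebyshev's inequality.
\end{proof}

Subtracting the entropy of one random row gives an unbiased estimator of the mutual information between observer and key when $\mathcal S=\varnothing$. Appendix~\ref{app:logs} shows that the bound in Theorem~\ref{thm:shannon} is within one factor of $L$ of optimal.

\begin{theorem}[Orders above one]
\label{thm:high}
For every real $\alpha>1$, $H_\alpha(p)$ can be estimated within $\eps$ with work $O(T^{2-1/\alpha}L/(\rho\eps^2))$.
\end{theorem}
\begin{proof}
For $|s|<k$, $\E\xi_k^s=\Gamma(k+s)\Gamma(k-s)/\Gamma(k)^2$. Take $k=\lceil2\alpha\rceil$ and $Z=Y^{1-\alpha}/\E\xi_k^{1-\alpha}$. Then $\E Z=F:=\sum_jp_j^\alpha$, and for a finite constant $C_\alpha$,
\[
 \E Z^2=C_\alpha\sum_jp_j^{2\alpha-1}
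 \le C_\alpha\norm p_\alpha^{2\alpha-1}
 =\frac{C_\alpha F^2}{\norm p_\alpha}\le C_\alpha T^{1-1/\alpha}F^2.
\]
The first inequality is monotonicity of norms, and the second is H\"older's inequality. An average of $O(T^{1-1/\alpha}/\eps^2)$ runs gives relative error $O(\eps)$ for $F$ with probability $3/4$. Take logarithms and rescale $\eps$.
\end{proof}

\subsection{The budget--mass curve}

For $K\in[T]$, let $\Top(K)=\max_{|R|\le K}p(R)$. This is the largest share of non-sink averaged attention that $K$ tokens can retain.

\begin{theorem}[All budgets at once]
\label{thm:curve}
With expected work $O(TL/(\rho\eps^4))$, one can construct a function that, with probability at least $3/4$, is within $\eps$ of $\Top(K)$ for every $K$.
\end{theorem}
\begin{proof}
For $\theta\ge0$ and $|R|\le K$, we have $p(R)\le K\theta+\sum_j\pos{p_j-\theta}$. Equality holds for the $K$ heaviest keys when $\theta$ is the $K$th largest mass. Hence
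\begin{equation}
 \Top(K)=\min_{\theta\ge0}\bigl\{K\theta+\E\pos{1-\theta/p_J}\bigr\}.
\end{equation}
Take $m=\lceil5/\eps^2\rceil$ runs with $k=\lceil16/\eps^2\rceil$, and replace the expectation by $m^{-1}\sum_i\pos{1-\theta Y_i}$. The resulting minimum is attained at $0$ or some $1/Y_i$, so the estimate is a minimum of $m+1$ explicit affine functions of $K$.

The map $s\mapsto\pos{1-\theta e^s}$ is $1$-Lipschitz. The bias is therefore at most $\E|\ln\xi_k|$ for every $\theta$. This is at most $\eps/2$, since $\ln\xi_k$ has mean zero and variance $2\sum_{i\ge k}i^{-2}\le4/k$. For $\theta>0$, also $\pos{1-\theta y}=\int_0^1\mathbf 1\{y\le t/\theta\}\,dt$. The sampling error is thus bounded, for all $\theta$, by the maximum distance between the empirical and true distribution functions of $Y$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990}, that distance exceeds $\eps/2$ with probability at most $2e^{-m\eps^2/2}<1/4$.
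\end{proof}

The theorem reports how much can be pruned without identifying what to prune. Proposition~\ref{prop:search} shows that the two tasks have different costs.

\section{Orders Below One}

Let $0<\alpha<1$ and $W\le T$. Until the end of the section, take $\mathcal S=\varnothing$. Set
\begin{equation}
 F=\sum_ja_j^\alpha\ge1,\qquad D=\lceil T^{1-\alpha}\rceil,\qquad
 \sigma=\min\{1,100\eps^{-2}T^{-\alpha}\}.
\end{equation}
Keys of negligible total mass can dominate $F$, so we also sample columns directly. Let $C$ contain each key independently with probability $\sigma$; then $\E|C|\le100D/\eps^2$. We can afford to probe these columns, but can compute only about $D$ of the normalizers needed to interpret them.

\subsection{Learning a column envelope}

For a nonnegative array $U$ on $[W]\times C$, define
\begin{equation}
 \Psi(U)=\frac1\sigma\sum_{j\in C}\Bigl(\frac1W\sum_uU_{uj}\Bigr)^\alpha.
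\end{equation}
This functional is monotone, subadditive, and homogeneous of degree $\alpha$. Moreover, $\E\Psi(A)=F$. Write $U_I$ for the array obtained by setting the rows outside $I$ to zero.

\begin{lemma}[Envelope with a small power sum]
\label{lem:envelope}
With expected work $O(TDL^2/\eps^2)$, one can compute $U$ such that $U\ge A$ on $[W]\times C$ with probability at least $0.99$, and
\begin{equation}
 \E\Psi(U)\le21LD^\alpha F.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Initial envelope.} Let $r_{uj}=|\{i:z_{ui}\ge z_{uj}\}|$. Then $A_{uj}\le1/r_{uj}$ and $\sum_j1/r_{uj}\le L$. Put $k=\lceil6\ln(100T^2)\rceil$. Probe uniform keys $i$ of row $u$, with replacement, until $k$ of the draws satisfy $z_{ui}\ge z_{uj}$. If this takes $N_{uj}$ draws, set $B_{uj}=2N_{uj}/(kT)$, so that $\E B_{uj}=2/r_{uj}$. We regard $B$ as defined on all columns, independently of $C$, and compute it only on $C$. The expected work is $O(W\sigma kTL)$, which is within the stated bound.

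If $B_{uj}<1/r_{uj}$, then a binomial variable of mean at most $k/2$ has reached $k$. Chernoff's bound gives probability at most $e^{-k/6}$. A union bound over at most $T^2$ pairs gives $B\ge A$ with probability at least $0.99$. For each fixed row set $I$, Jensen's inequality gives
\begin{equation}
 \E\Psi(B_I)\le\sum_j\Bigl(\frac1W\sum_{u\in I}\frac2{r_{uj}}\Bigr)^\alpha
 \le T^{1-\alpha}\bigl(2L|I|/W\bigr)^\alpha.
 \label{eq:initial}
\end{equation}

\emph{Exceptional rows.} For the analysis only, let $P^*$ contain the $D$ heaviest keys of $a$. Every other key has $a_j^\alpha\le F/D$, so
\[
 a([T]\setminus P^*)\le(F/D)^{1/\alpha-1}\sum_ja_j^\alpha=D^{1-1/\alpha}F^{1/\alpha}.
\]
By Markov's inequality, $I^*=\{u:A_u(P^*)<1/2\}$ contains at most a $2D^{1-1/\alpha}F^{1/\alpha}$ fraction of the rows. Thus~\eqref{eq:initial} gives $\E\Psi(B_{I^*})\le4LD^\alpha F$, and
\begin{equation}
 \Lambda:=\Psi(B_{I^*})+4\Psi(A)
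 \quad\text{satisfies}\quad\E\Lambda\le8LD^\alpha F.
 \label{eq:lambda}
\end{equation}

\emph{Refinement.} Maintain a set $P$ of fully probed columns, initially empty, and put
\[
 U_{uj}=\min\Bigl\{B_{uj},\frac{e^{z_{uj}}}{\sum_{i\in P}e^{z_{ui}}}\Bigr\}.
\]
The second term is omitted when its denominator vanishes; otherwise it equals $A_{uj}/A_u(P)$. Hence $B\ge A$ implies $U\ge A$, and $U$ decreases as $P$ grows. Define
\[
 \bar a_j=\frac1W\sum_uU_{uj},\qquad
 g_u=\frac1{\sigma W}\sum_{j\in C:\,\bar a_j>0}\bar a_j^{\alpha-1}U_{uj},
\]
so that $\sum_ug_u=\Psi(U)$. In one round, draw $16D$ independent keys from $\nu=\sum_ug_uA_u/\Psi(U)$ and add them to $P$. Each draw probes one row and one column. Skip the round if $\Psi(U)=0$. Perform $\lceil4\ln T/(3\alpha)\rceil$ rounds, each with work $O(W|C|+TD)$.

\emph{Contraction.} Let $V=\{u\notin I^*:A_u(P)<1/4\}$. The algorithm does not know this set. Since $U_{V^c}\le B_{I^*}+4A$, we have $\Psi(U_{V^c})\le\Lambda$. Use primes for the state after one round, so that $V'\subseteq V$. For $0\le x\le y\le\bar a_j$ with $\bar a_j>0$, concavity gives
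\[
 \bar a_j^{\alpha-1}y\le y^\alpha,\qquad
 (y-x)^\alpha\le y^\alpha-\alpha\bar a_j^{\alpha-1}x.
\]
Applying these to the column means of the restricted arrays and summing yields
\begin{equation}
 g(V^c)\le\Psi(U_{V^c})\le\Lambda,\qquad
 \Psi(U'_{V'})\le\Psi(U_{V'})\le\Psi(U_V)-\alpha g(V\setminus V').
 \label{eq:tangent}
\end{equation}
Every $u\in V'$ has $A_u(P^*\setminus P')>1/4$. Conditional on the state before the round,
\[
 \E g(V')\le4\Psi(U)\,\E\nu(P^*\setminus P')
 \le4\Psi(U)\sum_{j\in P^*}\nu_j(1-\nu_j)^{16D}\le\frac{\Psi(U)}4,
\]
because $x(1-x)^n\le1/n$ on $[0,1]$. Now $g(V\setminus V')=\Psi(U)-g(V^c)-g(V')$ and $\Psi(U)\ge\Psi(U_V)$. Substitution into~\eqref{eq:tangent} gives the conditional bound
\begin{equation}
 \E\Psi(U'_{V'})\le(1-3\alpha/4)\Psi(U_V)+\alpha\Lambda,
\end{equation}
which also holds for a skipped round. After all rounds, $\E\Psi(U_V)\le\E\Psi(B)/T+\frac43\E\Lambda$. Finally, $\Psi(U)\le\Psi(U_V)+\Lambda$, so~\eqref{eq:initial} and~\eqref{eq:lambda} give $\E\Psi(U)\le2L+\frac{56}3LD^\alpha F\le21LD^\alpha F$.
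\end{proof}

The envelope may still overstate $F$ by a factor of about $D^\alpha$. We next correct an overstatement by a factor $M$ using about $M^{1/\alpha}$ rows, which is exactly what the budget permits.

\subsection{From the envelope to the power sum}

\begin{theorem}[Orders below one]
\label{thm:low}
Let $0<\alpha<1$ and $W\le T$, with $|\mathcal S|$ and $1/\rho$ bounded by known constants. Then $H_\alpha(p)$ can be estimated within $\eps$ with work $T^{2-\alpha}(L/\eps)^{O(1)}$.
\end{theorem}
\begin{proof}
First take $\mathcal S=\varnothing$. With $c_\alpha=\alpha/\Gamma(1-\alpha)\le\alpha$, write
\[
 x^\alpha=c_\alpha\int_0^\infty\frac{1-e^{-tx}}{t^{1+\alpha}}\,dt,\qquad
 \varphi(x)=c_\alpha\int_T^\infty\frac{1-e^{-tx}}{t^{1+\alpha}}\,dt
 \le\min\{x^\alpha,T^{-\alpha}\}.
\]

\emph{The range $t\le T$.} Run Algorithm 1 with $k=1$. Given $J$, its variable $X$ is exponential with rate $a_J$, so $\E\min\{X,t\}=\sum_j(1-e^{-ta_j})$. The elementary integral $c_\alpha\int_0^T\min\{X,t\}t^{-1-\alpha}dt$ therefore has mean $F-\sum_j\varphi(a_j)$. It is nonnegative and $O(D)$, so its variance is $O(DF)$. Since $F\ge1$, an average of $O(D/\eps^2)$ runs has error at most $\eps F$ with probability $0.99$. The expected work is $O(TDL/\eps^2)$.

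\emph{The range $t>T$.} The variable $\Phi=\sigma^{-1}\sum_{j\in C}\varphi(a_j)$ has mean $\sum_j\varphi(a_j)$. Its variance is zero if $\sigma=1$, and otherwise at most $\sigma^{-1}T^{-\alpha}F=\eps^2F/100$. Apply Lemma~\ref{lem:envelope} and set $M=2100LD^\alpha$. With probability at least $0.97$,
\begin{equation}
 \Bigl|\Phi-\sum_j\varphi(a_j)\Bigr|\le\eps F,\qquad U\ge A,\qquad
 \Psi:=\Psi(U)\le MF.
 \label{eq:good}
\end{equation}
Fix $C$ and $U$ satisfying~\eqref{eq:good}. Then $\Phi\le2F$. Columns with $\bar a_j=0$ contribute nothing and are discarded; if none remains, $\Phi=0$.

For each remaining column, there is a coin of bias $b_j=a_j/\bar a_j$ with $O(T)$ work per toss. Choose $u$ with probability $U_{uj}/(W\bar a_j)$, probe that row, and accept with probability $\min\{1,A_{uj}/U_{uj}\}$. The substitution $s=t\bar a_j$ gives
\[
 \Phi=\frac1\sigma\sum_{j\in C}\bar a_j^\alpha\,c_\alpha
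 \int_{T\bar a_j}^\infty\frac{1-e^{-sb_j}}{s^{1+\alpha}}\,ds.
\]
Let $\Phi_0$ be the same expression restricted to $s\le s_0=(M/\eps)^{1/\alpha}$. Then $0\le\Phi-\Phi_0\le\Psi s_0^{-\alpha}\le\eps F$.

Draw $j$ with probability $\bar a_j^\alpha/(\sigma\Psi)$. Independently draw $s\in(0,s_0]$ with density $\min\{1,s\}s^{-1-\alpha}/\kappa$, whose normalizer satisfies $1\le\kappa\le1/(\alpha(1-\alpha))$. Toss the coin of bias $b_j$ a number of times that is Poisson with mean $s$, conditioned to be positive. These laws can be sampled by inversion. Some toss succeeds with probability $(1-e^{-sb_j})/(1-e^{-s})$. Therefore
\[
 Z=c_\alpha\kappa\Psi\,\frac{1-e^{-s}}{\min\{1,s\}}\,
 \mathbf 1\{s>T\bar a_j\text{ and some toss succeeds}\}
\]
has mean $\Phi_0$. Since $0\le Z\le c_\alpha\kappa\Psi$, its variance is $O(\Psi\Phi_0)=O(MF^2)$. An average of $O(M/\eps^2)$ copies has error at most $\eps F$ with probability $0.99$.

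Given $s$, a copy uses $s/(1-e^{-s})\le1+s$ expected tosses, and $\E s=O(s_0^{1-\alpha})$. Whether or not~\eqref{eq:good} holds, the expected total number of tosses is
\[
 O(M\eps^{-2}s_0^{1-\alpha})=O(M^{1/\alpha}\eps^{-1-1/\alpha})
 =O(DL^{1/\alpha}\eps^{-1-1/\alpha}).
\]
Adding the two ranges estimates $F$ within $4\eps F$ with probability at least $0.95$, using the claimed work.

\emph{Sinks.} In general, estimate $F$ as above, ignoring $\mathcal S$, and use
\[
 \sum_jp_j^\alpha=\rho^{-\alpha}\Bigl(F-\sum_{j\in\mathcal S}a_j^\alpha\Bigr).
\]
With probability $0.99$, an average of $O(\eps^{-2/\alpha})$ random rows estimates each sink mass within $\eps^{1/\alpha}$. This determines its $\alpha$th power within $\eps$, and $\rho$ within $O(\eps)$. The expression in parentheses is at least $\max\{\rho^\alpha,F-|\mathcal S|\}=\Omega(F)$. The relative error is therefore $O(\eps)$. Take logarithms and rescale $\eps$.
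\end{proof}

\section{Matching Lower Bounds}

\subsection{Unconditional probe bounds}

Take $\mathcal S=\varnothing$. Divide the rows into $m\le W$ nearly equal groups of identical rows, each with weight between $1/(2m)$ and $2/m$. A group has all logits zero, except possibly one \emph{spike} of height $\lambda=(2+1/\alpha)\ln T$. An unspiked row is uniform. A spiked row gives mass at least $1-1/T$ to the spike and at most $e^{-\lambda}$ to each other key.

\begin{theorem}[Probe lower bound]
\label{thm:probe}
Estimating $H_\alpha(a)$ with additive error one requires $\Omega(T\min\{W,T^\beta\})$ probes.
\end{theorem}
\begin{proof}
Let the estimator use at most $Q$ probes. Put $m=1$ if $\alpha=1$, and $m=\min\{W,\lfloor T^\beta/100\rfloor\}$ otherwise.

For $\alpha\ge1$, compare the input without spikes, whose entropy is $\ln T$, with an input having one spike at a uniformly random group--key pair. If $\alpha=1$, the second entropy is at most $\ln2+(\ln T)/T$. If $\alpha>1$, some key has mass at least $1/(4m)$, so the entropy is at most $\beta^{-1}\ln(4m)\le\ln T-3$. With shared randomness, the two executions differ with probability at most $Q/(mT)$. Correctness requires this probability to be at least $1/3$.

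For $\alpha<1$, give every group an independent uniformly placed spike. At most $m$ keys carry spikes, so $\sum_ja_j^\alpha\le m^{1-\alpha}+Te^{-\alpha\lambda}\le2m^{1-\alpha}$. Obtain a second input by erasing the spike of one uniformly chosen group. Its power sum is at least $T(2mT)^{-\alpha}$. The ratio is at least $T^\beta/(4m)\ge25$, so the entropies differ by more than three.

Consider the execution on the first input. Fix a group, the other spikes, and the estimator's randomness. Until the group's spike is hit, the execution agrees with the one in which that spike is erased. The spike is thus found within the first $T/20$ probes of the group with probability at most $1/20$. At most $20Q/T$ groups receive more probes. The expected fraction of spikes found is therefore at most $1/20+20Q/(mT)$. The executions on the two inputs differ only if the spike chosen for erasure is found in the first. If $Q\le mT/100$, this has probability at most $1/4<1/3$.
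\end{proof}

For $W\le\sqrt T$, even a coarse estimate of collision entropy thus needs a constant fraction of all logits. In that range, the full row extraction of \citep{entroprefill} is probe-optimal for its statistic, up to a constant factor.

\begin{proposition}[Finding the retained set]
\label{prop:search}
Let $1\le K\le T/2$. An algorithm that outputs at most $K$ keys $R$ and achieves $a(R)\ge\Top(K)-1/20$ with probability $2/3$ needs $\Omega(T\min\{W,K\})$ probes.
\end{proposition}
\begin{proof}
Use $m=\min\{W,K\}$ independently spiked groups with $\lambda=3\ln T$. Then $\Top(K)\ge1-1/T$, so correctness requires $\E a(R)\ge0.63$. Fix a group and consider the execution with its spike erased. The first $T/20$ keys probed in that group, together with the output, form a set of at most $0.55T$ keys that is independent of the spike position. A spike outside this set can enter the actual output only if it is hit after more than $T/20$ probes of its group. With $Q$ probes, such groups have total weight at most $40Q/(mT)$. Hence $\E a(R)\le0.55+40Q/(mT)+1/T$, which forces $Q=\Omega(mT)$.
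\end{proof}

For $W=T$, the mass retained by the best half of the context can be estimated with $O(T\log T)$ probes. Finding a half that nearly attains it takes $\Omega(T^2)$.

\subsection{Running time for inner-product logits}

An algorithm that sees the query and key vectors is not restricted to probes. Consider two lists of $n$ vectors in $\{0,1\}^{c\log n}$, and call a vector of the second list a \emph{partner} of a vector of the first if they are orthogonal. Orthogonal Vectors asks whether some vector of the first list has a partner. Hitting Set asks whether some vector of the first list has none. The corresponding conjectures assert that no $\gamma>0$ permits time $O(n^{2-\gamma})$ for every constant $c$ \citep{abboud2016}. We use both for bounded-error randomized algorithms. As in \citep{haverbeck2026}, the reduction uses dummy keys to turn normalization into a test.

\begin{theorem}[Conditional optimality of the time exponent]
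\label{thm:time}
Fix $\alpha\ne1$ and $0<\delta<\beta$. Assume the Orthogonal Vectors conjecture if $\alpha>1$, and the Hitting Set conjecture if $\alpha<1$. For some constant $c'$, no algorithm estimates $H_\alpha(a)$ with additive error $(\delta/5)\ln T$ in time $O(T^{1+\beta-\delta})$ when $W=T$ and the logits are inner products of integer vectors of dimension at most $c'\log T$ with entries $O(\log^2T)$.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists for every $c'$. Given the two lists, put
\[
 T=W=2n,\quad m=\lfloor n^{\beta-\delta/2}\rfloor,\quad
 s=\lceil4\log_2n\rceil,\quad\lambda=\lceil(2+1/\alpha)\ln T\rceil.
\]
Give each vector $y_j$ of the second list an independent level $\ell_j\ge1$ with $\Prb(\ell_j\ge t)=2^{1-t}$. Some level exceeds $s$ with probability at most $n2^{-s}$. Given that more than $s$ partners of a fixed vector reach level $t$, the probability that none reaches $t+1$ is at most $2^{-s}$. With probability at least $1-n(s+1)2^{-s}$, all levels are therefore at most $s$, and each vector has at most $s$ partners of maximal level. Assume this event.

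Split the first list into $\lceil n/m\rceil$ blocks of $m$ vectors, padding by repetition. For one block, assign each vector $x$ to a row group with query $\lambda(1,-(s+1)x)$. Use the $n$ keys $(\ell_j,y_j)$ and $n$ dummy zero keys. All logits are multiples of $\lambda$. They are positive on partners, zero on dummies, and negative elsewhere. A row with a partner thus has at most $s$ maximizing keys, each of mass at least $1/(s+1)$, and gives at most $e^{-\lambda}$ to every other key. A row without a partner gives at most $1/n$ to every key and at least $1/(2n)$ to every dummy.

Let $\alpha>1$. If no vector in the block has a partner, then $H_\alpha(a)\ge\ln n$. Otherwise $H_\alpha(a)\le\beta^{-1}\ln(2m(s+1))$.

Let $\alpha<1$. If every vector in the block has a partner, the power sum is at most $(ms)^{1-\alpha}+1\le2sm^{1-\alpha}$. Otherwise it is at least $n(4mn)^{-\alpha}$. The ratio of these thresholds is at least $n^{\delta/2}/(8s)$.

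In both cases, two known entropy thresholds are separated by $(\delta/2)\ln n-O(\ln\ln n)$ or more, which exceeds twice the allowed error. Taking the median of $O(\log n)$ runs per block decides the original problem with high probability. The total time is $O((n/m)T^{1+\beta-\delta}\log n)=O(n^{2-\delta/2}\log n)$ for every $c$, contradicting the relevant conjecture.
\end{proof}

\section{Scope and Limitations}

The results are asymptotic, and no kernel or model experiment is reported. For a short observer window, exact extraction is cheaper than these estimators. Their scattered and adaptive probes may also be much slower per logit than dense matrix multiplication. The upper bounds use real arithmetic and include no rounding analysis. Exact unbiasedness refers to the sampler run to completion; aborting it preserves only the stated error guarantee.

The budget curve concerns averaged mass and individual tokens. It does not certify the rowwise, whole-chunk constraints of EntroPrefill or the preservation of model outputs. Nor does a cheaper entropy necessarily give better head weights. Mathematically, the exact logarithmic factors, the optimal dependence on $\eps$ for $\alpha\ne1$, and the case $\alpha<1$ with $W>T$ are not determined here.

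\section{Conclusion}

For $T$ observers and $T$ keys, estimating the order-$\alpha$ entropy of averaged attention costs $T^{2-\min(\alpha,1/\alpha)}$ probes up to logarithmic factors. The exponent is continuous, is invariant under $\alpha\mapsto1/\alpha$, and has its unique minimum at Shannon entropy. Integer orders lose the advantage they enjoy under sampling alone, because access to the logits lets most losing keys be rejected without normalizing a row.

\appendix
\section{Logarithmic Factors at Order One}
\label{app:logs}

\begin{proposition}[Two logarithms are necessary]
There is an absolute constant $c>0$ such that, for each fixed $\eps\in(0,1)$ and all sufficiently large $T$, estimating $H_1(a)$ within $\eps$ for $W=\lceil T^{1/3}\rceil$ requires $cT\ln^2T/\eps^2$ probes.
\end{proposition}
\begin{proof}
Put $\eta=10\eps/\ln T$ and let $\theta\in\{1,1+\eta\}$. Independently make each logit a spike of height $3\ln T$ with probability $\theta/T$, and zero otherwise. With probability $1-o(1)$, there are at most $3W$ spikes and no two share a column, since the expected number of such pairs is $O(W^2/T)$. Let $n_u$ count the spikes in row $u$, and let $f$ be the fraction of rows with $n_u=0$.

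On this event, $a$ is within total variation $O(W/T)$ of the distribution that gives $1/(Wn_u)$ to each spike of row $u$ and spreads mass $f$ uniformly over the other columns. A perturbation of this size changes entropy by $O(WL/T)=o(1)$. Hence
\[
 H_1(a)=\ln W+f\ln(T/W)-f\ln f+\frac1W\sum_u\ln\max\{1,n_u\}+o(1).
\]
The $n_u$ are independent binomial variables with bounded second moments, converging in law to Poisson$(1)$ for either choice of $\theta$. Chebyshev's inequality gives $f=e^{-\theta}+o(1/L)$ in probability. It also shows that the third and fourth terms converge in probability to constants common to both choices. The two entropies therefore concentrate around values whose difference is
\[
 (e^{-1}-e^{-1-\eta})\ln(T/W)\longrightarrow\frac{20\eps}{3e}>2\eps.
\]
An estimator must distinguish the two input laws with advantage $1/3-o(1)$. Each new probe adds at most $2\eta^2/T$ to the Kullback--Leibler divergence between its transcripts. The chain rule and Pinsker's inequality force $\Omega(T/\eta^2)$ probes.
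\end{proof}

\end{document}
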